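# Buy Now, Replay Later: Streams Are Nearly as Good as Pools in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool-based active learner inspects $m$ unlabeled points and then queries $q$ labels in any order. A stream-based learner must buy or forgo each label when its point arrives. Sabato and Hess showed that exact emulation of a pool algorithm can require a stream whose length is exponential in $q$. They asked whether relaxing exactness permits shorter streams. We show that it does, and determine the cost almost exactly. If the labels follow one of $N$ arbitrary noisy models, every pool algorithm can be emulated to any constant total variation error with $O(m\log N)$ stream points and $O(q\log N)$ labels, without knowledge of the marginal distribution. Allowing $B$ times more labels shortens the stream by a factor of order $\log(1+B)$. A second reduction covers VC classes under agnostic, Massart and Tsybakov noise with a known marginal. Lower bounds show that both overheads are needed. The main tool is a ratio rule for buying information, similar to one used in incentivized federated bandits.

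## I. Introduction

Active learning reduces the cost of supervision by letting the learner choose which examples are labeled. It has two standard models. In the pool model [1], all unlabeled points are available at the start. In the stream model [2], they arrive one at a time, and a label that is passed over is lost.

Many applications offer only a stream. An online shop, for instance, can pay a visitor to rate a product only while that visitor is on the site. It may keep every visitor's profile, but it cannot question yesterday's visitor after today's answers show that this visitor mattered. A pool algorithm can do exactly that. It can also search the pool for points that are informative only in combination.

Sabato and Hess [3] asked what a stream learner must pay to reproduce a pool algorithm with $m$ points and $q$ labels. For a general algorithm they gave two options: buy all $m$ labels, or buy $q$ labels from a stream whose length is exponential in $q$. They proved that the exponential length is unavoidable for exact emulation with $q$ labels. They left open whether a weaker notion of equivalence allows shorter streams, and they expected the required length to fall smoothly as the label budget grows.

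We answer both questions using a buying rule similar to that of Pavamana and Singh [4]. In their federated bandit, a player uses free information to compute the factor by which a purchase would reduce its uncertainty. It buys only if that factor exceeds a threshold. The number of purchases is then the logarithm of the total possible reduction divided by the logarithm of the threshold. For us the free information is the unlabeled point, and the purchase is its label.

### A. Related Work

The closest work is [3]. Its general emulator has expected stream length at most $m^2(em/(q-1))^{q-1}$. For *utility-based* algorithms, which score each point separately given the past answers, it achieves length $O(qm)$ with $O(q)$ labels when $q\le m/2$. It also proves $\Omega(qm/\log q)$ lower bounds for utility-based emulation and for binary classification, with the stream learner held to $q$ labels. The authors conjecture that a constant factor more labels improves the former bound by at most a constant factor.

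A second line of work studies particular guarantees. The distribution-free label bounds of [5] hold in both models but place no limit on unlabeled data. The splitting index [6] bounds both labeled and unlabeled data in the noiseless case. Trade-offs for streams are studied in [7] for mistakes and in [8] for best-arm identification.

Querying informative points is a classical idea [9], [10]. Recent algorithms of this kind compete with the optimal learner under noise [11], [12]. They may query any point of the domain at any time, so stream length does not arise.

None of these results converts a general pool algorithm to a short stream with few labels. Our reductions do so. They borrow the square-root likelihood posterior [13], the reweighting step of boosting [14], and the device of answering queries from a weighted model [15]. The second reduction tracks information about the optimal decision as in [16], and uses minimax duality as in [17].

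*Our Contributions.*

1. We give an explicit emulator for every pool algorithm and every family of $N$ label models. At constant error it uses $O(m(1+\log N/\log(1+B)))$ points and $O(Bq\log N)$ labels, for any $B\ge1$.
2. For VC dimension $d$, accuracy $\varepsilon$ and a known marginal, we show that streams match pools up to a factor $O(d\log(m/\varepsilon))$ in both resources under the standard noise models. The accuracy worsens by a constant factor.
3. We show that the stream length in item 1 is optimal for its label budget when $B\ge\log N$, and within $O(\log\log N)$ of optimal otherwise.
4. We show that $\Omega(q\log N/\log q)$ labels can be necessary, even on much longer streams.

*Organization of the Paper.* Section II defines the model and Section III describes the algorithm. Sections IV and V state the upper and lower bounds, and Section VI concludes. The proofs are in the appendices.

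## II. System Model

Let $\mathcal X$ be a measurable space and $\mathcal Y$ a finite label set. A *model* $f$ assigns a distribution $f(\cdot|x)$ on $\mathcal Y$ to each $x$. The data are i.i.d. pairs with $X_i\sim P$ and $Y_i\sim f^*(\cdot|X_i)$, where $f^*$ is unknown.

An *$(m,q)$ pool algorithm* $\mathcal A$ sees $X_1,\dots,X_m$ and adaptively queries the labels of at most $q$ distinct indices. Its *transcript* consists of the pool, its random coins, its queries and their answers. Its output is a function of the transcript.

A *stream algorithm* must decide whether to buy $Y_t$ before it sees $X_{t+1}$. It may remember everything it has seen.

**Definition 1.** A stream algorithm *$\delta$-emulates* $\mathcal A$ on a family $\mathcal F$ if, for every $P$ and every $f^*\in\mathcal F$, the law of its output is within total variation distance $\delta$ of the law of the transcript of $\mathcal A$.

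The emulated transcript may contain labels that were never bought. This does not affect learning guarantees: any accuracy that $\mathcal A$ attains with probability $p$ is attained by the emulator with probability at least $p-\delta$.

We write $H^2(p,p')=1-\sum_y\sqrt{p(y)p'(y)}$ for the squared Hellinger distance. We use the standard inequalities $\mathrm{TV}\le\sqrt{2H^2}$ and $H^2\le\mathrm{KL}$.

## III. A Ratio-Based Algorithm

Let $|\mathcal F|=N\ge2$, $B\ge1$ and $\delta\in(0,1)$. Set

$$
L=\left\lceil\frac{16\ln N}{\delta\ln(1+B)}\right\rceil,\quad
\lambda=e^2(1+B),\quad
\Delta=\frac{\delta^2}{8},\quad
\rho=\frac{\Delta\ln N}{\lambda qL}. \tag{1}
$$

The algorithm reads $L$ blocks of $m$ points and treats each block as a pool.

### A. Weights and Forecasts

The algorithm keeps a probability vector $w$ on $\mathcal F$. When a point $x_i$ arrives, it computes

$$
S_i(y)=\sum_f w(f)\sqrt{f(y|x_i)},\qquad
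A_i=\Big(\sum_yS_i(y)^2\Big)^{1/2},\qquad
\pi_i(y)=\frac{S_i(y)^2}{A_i^2}. \tag{2}
$$

The vector $S_i$ is an average of nonnegative unit vectors, so $0<A_i\le1$. The distribution $\pi_i$ is a forecast of the label.

### B. The Buying Decision

We measure uncertainty by $1/w(f^*)$. If the label $y_i$ is bought, the weights become

$$
w(f)\leftarrow w(f)\frac{\sqrt{f(y_i|x_i)}}{S_i(y_i)}, \tag{3}
$$

and they still sum to one. By Cauchy–Schwarz, the purchase multiplies the uncertainty in expectation by

$$
\sum_y\sqrt{f^*(y|x_i)}\,S_i(y)\le A_i. \tag{4}
$$

This bound holds whichever model is true, and it is known before paying. The algorithm buys exactly when

$$
1/A_i\ge1+\rho. \tag{5}
$$

### C. Replay and Bonus

At the end of a block, the algorithm runs $\mathcal A$ on the stored points. It answers a query with the bought label if there is one, and with an independent draw from $\pi_i$ otherwise. Let $U$ be the set of queried indices whose labels were not bought, and put

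$$
D(f)=\sum_{i\in U}H^2\big(f(\cdot|x_i),\pi_i\big).
$$

The replay *misses* $f$ if $D(f)>\Delta$. Let $v(f)$ be the smallest weight that $f$ held during the block. Each missed model receives the additional weight $\lambda v(f)$. This bonus prevents weights that are concentrated on a wrong model from stopping all purchases.

**Algorithm 1: Buy-and-Replay**

1. Set $w(f)=1/N$ for all $f\in\mathcal F$.
2. For each block $\ell=1,\dots,L$:
   - Set $v\leftarrow w$.
   - For $i=1,\dots,m$, read $x_i$ and compute (2). If (5) holds, buy $y_i$, apply (3), and set $v\leftarrow\min(v,w)$ coordinatewise.
   - Replay $\mathcal A$ on the block with fresh coins.
   - Set $w(f)\leftarrow w(f)+\lambda v(f)\mathbf 1\{D(f)>\Delta\}$ for all $f$, and normalize $w$.
3. Output the replayed transcript of a uniformly random block.

**Remark 1.** Condition (5) is the analogue of the confidence-ratio test in [4], and we use a similar counting argument twice. Each purchase gains $\ln(1+\rho)$ in expected log-weight, which limits the labels. A block that misses $f^*$ typically gains order $\ln(1+B)$, which limits the stream length.

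## IV. Cost Analysis

### A. Finite Families

**Lemma 1.** In every block, the bonuses sum to at most $(\ln N)/L$.

For a given block, let $Q$ be the number of purchases. Let $G$ be the increase of $\ln w(f^*)$ from the start of the block until just after the bonus, before normalization.

**Lemma 2.** In every block,

$$
\mathbb E Q\le\frac{\mathbb E G}{\ln(1+\rho)},\qquad
\Pr\big(D(f^*)>\Delta\big)\le\frac{4\,\mathbb E G}{\ln(1+B)}.
$$

Both lemmas are proved in Appendix B.

**Theorem 1.** Algorithm 1 $\delta$-emulates any given $(m,q)$ pool algorithm on $\mathcal F$. It reads $mL$ points, with $L$ as in (1). It buys at most $240(1+B)qL/\delta^2$ labels in expectation.

*Proof.* See Appendix C.

**Remark 2.** For $B=1$ and constant $\delta$, both resources grow by a factor $O(\log N)$. As $B$ increases, the stream length falls to $m$. The algorithm never uses $P$, and it calls $\mathcal A$ only as a black box.

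**Remark 3 (Infinite families).** Suppose only that $\mathbb E\,\mathrm{TV}(f^*(\cdot|X),f(\cdot|X))\le\gamma$ for some $f\in\mathcal F$, and let the algorithm halt if (3) is undefined. Coupling the labels shows that the error grows by at most $m(L+1)\gamma$, and the expected number of purchases by at most $(mL)^2\gamma$. So $N$ may be replaced by a covering number. For logistic regression in $\mathbb R^d$ with bounded features and parameters, $\ln N=O(d\log(2/\gamma))$ suffices for all marginals at once.

### B. VC Classes with Nonparametric Noise

Under agnostic or Tsybakov noise the label probabilities can vary freely from point to point, so Remark 3 gives no small cover. We can nevertheless transfer the learning guarantee.

In this subsection labels are binary, $P$ is known, and $\mathcal X$ is finite. No bound depends on $|\mathcal X|$. We identify a model with its regression function $\eta(x)=\Pr(Y=1|x)$, and write $\|\eta-\eta'\|=\mathbb E_P|\eta-\eta'|$. Learners output classifiers from a set $\mathcal G$, and

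$$
\mathrm{exc}_\eta(g)=\mathrm{err}_\eta(g)-\min_{g'\in\mathcal G}\mathrm{err}_\eta(g'),
\qquad \mathrm{err}_\eta(g)=\Pr(g(X)\ne Y).
$$

**Definition 2.** A *convex $\gamma$-cover* of a family $\mathcal N$ consists of convex sets $C_1,\dots,C_N$ of regression functions and classifiers $h_1,\dots,h_N\in\mathcal G$ such that:

- (i) $\mathcal N\subseteq\bigcup_jC_j$;
- (ii) $\mathrm{exc}_\eta(h_j)\le\gamma$ for all $\eta\in C_j$;
- (iii) every $\eta\in C_j$ is within distance $\gamma$ of some member of $\mathcal N$.

**Theorem 2.** Suppose an $(m,q)$ pool algorithm has excess error at most $\varepsilon$ with probability at least $0.99$, for every $\eta\in\mathcal N$. Suppose $\mathcal N$ has a convex $\gamma$-cover of size $N\ge2$, where $\gamma=\min\{\varepsilon/3,\,1/(100m)\}$. Then some stream algorithm reads $O(m\ln N)$ points, buys $O(q\ln N)$ labels, and has excess error at most $40\varepsilon$ with probability at least $4/5$, for every $\eta\in\mathcal N$.

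*Proof.* See Appendix D.

**Corollary 1.** Let $\mathcal H$ have VC dimension $d\ge1$, and let $0<\varepsilon\le1/2$. Theorem 2 applies with $\ln N=O(d\log(m/\varepsilon))$ in both of the following cases.

- (a) *Proper agnostic learning.* Here $\mathcal G=\mathcal H$ and $\mathcal N=\{\eta:\min_{h\in\mathcal H}\mathrm{err}_\eta(h)\le\nu\}$, for any $\nu\ge0$.
- (b) *Bayes classifier in $\mathcal H$.* Here $\mathcal G$ contains all classifiers and $\mathcal N=\{\frac12+\frac12(2h-1)\beta: h\in\mathcal H,\ \beta\in\mathcal M\}$, where $\mathcal M$ is any convex set of margin functions $\beta:\mathcal X\to[0,1]$.

In case (b), a further factor $O(\log(2/\delta))$ in both resources gives excess error at most $160\varepsilon$ with probability at least $1-\delta$.

*Proof.* See Appendix E.

**Remark 4.** Case (b) includes Massart noise ($\beta\ge\beta_0$) and a bound on the Bayes error ($\mathbb E\beta\ge1-2\nu$). It also includes Tsybakov noise, in the form $P(E)\le c\,(\mathbb E[\beta\mathbf 1_E])^\alpha$ for all $E\subseteq\mathcal X$. Each of these conditions is a system of linear inequalities in $\beta$.

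## V. Lower Bounds

Both lower bounds concern binary classification on a finite domain with a known marginal. The stream learner may output any classifier, so the bounds apply to emulators and to the learners of Theorem 2. They are stated for hard budgets. By Markov's inequality they extend to expected budgets with a change of constants.

**Theorem 3 (Stream length).** Let $k\ge r\ge1$ be integers and $\kappa=2\lceil\log_2(100k)\rceil$. There are a marginal and $N=2^{r\kappa}$ noiseless models such that, with $m=4\kappa r2^\kappa$ and $q=\log_2N$:

- some $(m,q)$ pool algorithm has zero error with probability at least $0.99$ under every model;
- every stream algorithm with at most $k$ labels and $rm/100$ points has error at least $1/m$ with probability at least $0.9$ under some model.

*Proof.* See Appendix F.

**Remark 5.** A budget of $k$ labels thus forces a stream $\Omega(\log N/\log k)$ times longer than the pool. On these instances Algorithm 1 buys $O(B\log^2N)$ labels at constant $\delta$, which gives contribution 3. The pool algorithm in the proof is utility-based. Taking $k$ polynomial in $r$ shows that, on these instances, the $\Omega(qm/\log q)$ bound of [3] survives polynomially many extra labels. The conjecture in [3] concerned a constant factor.

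**Theorem 4 (Labels).** Let $s\ge2$, $n\ge1$ and $1\le a\le2^n$ be integers. Let $k=ns$ and $0<\varepsilon\le1/2$. There are a marginal, a pool size $m$, and $N$ models with $\ln N=O(n\ln s)$, such that:

- some $(m,24s)$ pool algorithm has excess error at most $\varepsilon$ with probability at least $0.99$ under every model;
- every stream algorithm with at most $k$ labels and $am$ points has excess error at least $1/(100k)$ with probability at least $2/5$ under some model.

*Proof.* See Appendix G.

**Remark 6.** Here $\varepsilon$ can be arbitrarily small, and $k=\Omega(q\log N/\log q)$ for $q=24s$. The label bound $O(q\log N)$ is therefore optimal for constant $q$, and within $O(\log q)$ of optimal in general.

## VI. Conclusion and Future Work

The exponential gap between pools and streams comes from requiring exact emulation over unrestricted label models. For learning, the gap is at most of the order of the logarithm of the number of models, and this dependence is necessary in each resource up to the factors noted above.

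Several questions remain. We have not optimized the dependence on $\delta$, and the running time of Algorithm 1 is linear in $N$. Theorem 2 is an existence result that uses the marginal, and its agnostic case covers only proper learners. It would be useful to remove these restrictions.

## Appendix A: Preliminaries

We need the following form of a standard stopping argument.

**Lemma 3.** Let a deterministic decision tree query distinct coordinates of a vector in $\mathcal Y^m$. Let $\mathbb P=\prod_ip_i$ and $\mathbb P'=\prod_ip'_i$ be product laws. Let $D$ be the sum of $H^2(p_i,p_i')$ over the queried coordinates. For every set $E$ of leaves and every $\Delta\in(0,1)$,

$$
\mathbb P'(E)\le\mathbb P(E)+\sqrt{2\Delta}+\mathbb P'(D>\Delta).
$$

*Proof.* Prune the tree just before any query that would take the running sum above $\Delta$. The *affinity* of a subtree is $1-H^2$ between its two leaf distributions. We claim that a pruned subtree with remaining budget $c$ has affinity at least $1-c$.

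A leaf has affinity $1$. If the root of the subtree queries a coordinate with $H^2(p_i,p_i')=h\le c$, then by induction the affinity is at least

$$
\sum_y\sqrt{p_i(y)p_i'(y)}\,\big(1-(c-h)\big)=(1-h)\big(1-(c-h)\big)\ge1-c.
$$

The leaf distributions of the pruned tree are therefore within $\sqrt{2\Delta}$ in total variation. A run is cut short by the pruning exactly when $D>\Delta$. Hence $\mathbb P'(E,\,D\le\Delta)\le\mathbb P(E)+\sqrt{2\Delta}$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose the label of $x_i$ is not bought, and let $w$ be the weights at that time. By (2) and the failure of (5),

$$
\sum_fw(f)H^2\big(f(\cdot|x_i),\pi_i\big)=1-\sum_y\frac{S_i(y)^2}{A_i}=1-A_i\le\rho.
$$

At the end of the block $v\le w$, and $|U|\le q$. Hence $\sum_fv(f)D(f)\le q\rho$. The bonuses therefore sum to at most $\lambda q\rho/\Delta=(\ln N)/L$. ∎

*Proof of Lemma 2.* Let $w_0$ be the weights at the start of the block and $w_i$ the weights after its $i$-th point. The weight of $f^*$ is almost surely positive. Put $Z_i=w_0(f^*)/w_i(f^*)$.

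By (4) and Lemma 1, $\mathbb E[1/w(f^*)]$ is finite at all times. Also $w(f^*)\le1$ after every normalization. So all logarithms below are integrable.

Condition on the past and on $x_i$. Without a purchase, $Z_i=Z_{i-1}$. With a purchase, (4) and (5) give $\mathbb E[Z_i/Z_{i-1}]\le1/(1+\rho)$. Thus $Z_i$ is a positive supermartingale with $Z_0=1$. By Jensen's inequality, $-\ln Z_i$ is a submartingale whose expected increment at each purchase is at least $\ln(1+\rho)$. The bonus is nonnegative, so $G\ge-\ln Z_m$, and

$$
\mathbb EG\ge\mathbb E[-\ln Z_m]\ge\ln(1+\rho)\,\mathbb EQ.
$$

This proves the first claim.

For the second claim, let $u=\sqrt{1+B}$, so that $\lambda=(eu)^2$. Let $\varphi(z)=z-1-\ln z$, which is nonnegative everywhere and increasing for $z\ge1$. Define the event $E=\{\max_iZ_i\ge eu\}$. Let $\tau$ be the first index with $Z_i\ge eu$, or $m$ if there is none. Optional stopping gives $\mathbb EZ_\tau\le1$ and

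$$
\mathbb EG\ge\mathbb E[-\ln Z_\tau]\ge\mathbb E\varphi(Z_\tau)\ge\varphi(eu)\Pr(E)\ge\ln u\cdot\Pr(E). \tag{6}
$$

The last step holds because $\varphi(eu)=eu-2-\ln u$ and $eu\ge2u\ge2+2\ln u$.

Now suppose $D(f^*)>\Delta$ and $E$ does not occur. Then $v(f^*)\ge w_0(f^*)/(eu)$, so the bonus alone gives $G\ge\ln(eu)=1+\ln u$. On this event $G+Z_m-1\ge\ln u$. On every outcome $G+Z_m-1\ge\varphi(Z_m)\ge0$. Since $\mathbb EZ_m\le1$,

$$
\mathbb EG\ge\mathbb E[G+Z_m-1]\ge\ln u\cdot\Pr\big(D(f^*)>\Delta,\ E^c\big). \tag{7}
$$

Adding (6) and (7), and using $\ln u=\frac12\ln(1+B)$, proves the claim. ∎

## Appendix C: Proof of Theorem 1

We index the quantities of block $\ell$ by $\ell$. The log-weight of $f^*$ starts at $-\ln N$ and ends at most at $0$. By Lemma 1, each normalization lowers it by at most $(\ln N)/L$. Therefore

$$
\sum_{\ell=1}^L\mathbb EG_\ell\le2\ln N. \tag{8}
$$

*Labels.* We have $(\ln N)/L\le\ln(1+B)\le\lambda$, so $\rho\le1$ and $\ln(1+\rho)\ge\rho/2$. By Lemma 2 and (8), the expected number of purchases is at most

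$$
\frac{4\ln N}{\rho}=\frac{32e^2(1+B)qL}{\delta^2}\le\frac{240(1+B)qL}{\delta^2}.
$$

*Emulation error.* Fix a block. Consider the *real run*, in which $\mathcal A$ uses the same points and coins but receives the true label at every query. Its transcript has exactly the law that we must emulate.

Condition on the earlier blocks, the points of this block, the purchases and their labels, and the coins of $\mathcal A$. The buying decisions depend on labels only through those already bought. The unbought labels are therefore still independent, with laws $f^*(\cdot|x_i)$, and the forecasts $\pi_i$ are now fixed.

The real run and the replay thus apply one decision tree to two product laws that agree on the bought coordinates. Apply Lemma 3 and average over the conditioning. The two transcripts are within

$$
\sqrt{2\Delta}+\Pr\big(D_\ell(f^*)>\Delta\big)
$$

in total variation. Averaging over the output block, and using Lemma 2 and (8), bounds the error by

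$$
\frac\delta2+\frac{8\ln N}{L\ln(1+B)}\le\delta.\qquad\blacksquare
$$

## Appendix D: Proof of Theorem 2

Let $\mathcal A$ be the pool algorithm. Define

$$
\Lambda_j(\eta,g)=\mathrm{err}_\eta(g)-\mathrm{err}_\eta(h_j)+\gamma .
$$

This function is affine in $\eta$. For $\eta\in C_j$, condition (ii) gives

$$
0\le\mathrm{exc}_\eta(g)\le\Lambda_j(\eta,g)\le\mathrm{exc}_\eta(g)+\gamma. \tag{9}
$$

**Step 1: The pool algorithm works on each $C_j$.** Given $\eta\in C_j$, choose $\eta'\in\mathcal N$ with $\|\eta-\eta'\|\le\gamma$. The labeled pools under $\eta$ and $\eta'$ are within $m\gamma\le0.01$ in total variation. Excess errors under the two models differ by at most $2\gamma$. So when $\mathcal A$ runs on data from $\eta$, its output $g$ satisfies

$$
\Lambda_j(\eta,g)\le\varepsilon+3\gamma\le2\varepsilon
\quad\text{with probability at least }0.98. \tag{10}
$$

**Step 2: A stream algorithm for a given prior.** Draw $\eta$ from a finitely supported prior on $\mathcal N$. Let $J$ be the first index with $\eta\in C_J$. Let $O_t$ denote everything observed before round $t$. For indices $j$ of positive posterior probability, define

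$$
\mu_t(j)=\Pr(J=j|O_t),\qquad
\eta_{t,j}=\mathbb E[\eta\,|\,J=j,O_t],\qquad
\bar\eta_t=\sum_j\mu_t(j)\eta_{t,j}.
$$

By convexity, $\eta_{t,j}\in C_j$. Identifying a number in $[0,1]$ with a Bernoulli law, put

$$
I_t(x)=\sum_j\mu_t(j)\,\mathrm{KL}\big(\eta_{t,j}(x)\,\|\,\bar\eta_t(x)\big).
$$

Let $n=\lceil40000\,m\ln N\rceil$ and $\rho'=1/(40000q)$. The algorithm reads $n$ points and buys $Y_t$ exactly when $I_t(X_t)\ge\rho'$. It then picks $\tau$ uniformly from $\{1,\dots,n\}$. It generates a synthetic pool of $m$ points from $P$ with labels from $\bar\eta_\tau$, runs $\mathcal A$ on this pool, and returns the output $g$.

The point $X_t$ is independent of $(\eta,O_t)$. The chain rule for mutual information therefore gives

$$
\sum_{t=1}^n\mathbb E\big[I_t(X_t)\mathbf 1\{I_t(X_t)\ge\rho'\}\big]=I(J;O_{n+1})\le\ln N. \tag{11}
$$

In particular, the expected number of purchases is at most $(\ln N)/\rho'$.

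**Step 3: Accuracy under the prior.** Let $x_1,\dots,x_m$ be the synthetic points. Let $D_j$ be the sum of $H^2(\eta_{\tau,j}(x_i),\bar\eta_\tau(x_i))$ over the queried indices. Since $H^2\le\mathrm{KL}$,

$$
\sum_j\mu_\tau(j)D_j\le\sum_{i\text{ queried}}I_\tau(x_i)
\le q\rho'+\sum_{i=1}^mI_\tau(x_i)\mathbf 1\{I_\tau(x_i)\ge\rho'\}.
$$

Given $(\tau,O_\tau)$, the synthetic run is independent of $(\eta,J)$. Hence (11) yields

$$
\mathbb ED_J\le q\rho'+\frac{m\ln N}{n}\le\frac1{20000}.
$$

Condition on $(\tau,O_\tau,J)$ and compare the synthetic run with a run on data from $\eta_{\tau,J}$. Apply Lemma 3 with threshold $1/800$ for each fixed pool and each setting of the coins. Together with (10), this gives

$$
\Pr\big(\Lambda_J(\eta_{\tau,J},g)>2\varepsilon\big)\le0.02+0.05+800\,\mathbb ED_J\le0.11.
$$

By the same conditional independence, and because $\Lambda_J$ is affine,

$$
\mathbb E\big[\Lambda_J(\eta,g)\,\big|\,\tau,O_\tau,J,g\big]=\Lambda_J(\eta_{\tau,J},g).
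$$

When the right side is at most $2\varepsilon$, (9) and Markov's inequality show that $\mathrm{exc}_\eta(g)>40\varepsilon$ has conditional probability at most $0.05$.

Finally, cap the purchases at $25(\ln N)/\rho'=O(q\ln N)$, and return an arbitrary member of $\mathcal G$ if the cap would be exceeded. This happens with probability at most $0.04$. The total failure probability under the prior is at most $0.11+0.05+0.04=1/5$.

**Step 4: Removing the prior.** Because $\mathcal X$ is finite, there are finitely many deterministic stream algorithms with these budgets. For each finitely supported prior, one of them fails with probability at most $1/5$.

By von Neumann's minimax theorem, for each finite $\mathcal N_0\subseteq\mathcal N$ some mixture of these algorithms fails with probability at most $1/5$ under every $\eta\in\mathcal N_0$. The sets of such mixtures are closed subsets of a compact simplex, and they have the finite intersection property. Any mixture in their intersection works for all of $\mathcal N$. ∎

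## Appendix E: Proof of Corollary 1

Haussler [18] proved that a subset of $\mathcal H$ whose pairwise distances $P(h\ne h')$ are at least $\xi$ has at most $e(d+1)(2e/\xi)^d$ members. Take a maximal such subset $h_1,\dots,h_N$ with $\xi=\gamma/2$, repeating an element if $N=1$. Every $h\in\mathcal H$ is within $\gamma/2$ of some $h_j$, and $\ln N=O(d\log(m/\varepsilon))$.

(a) Let $C_j$ consist of all $\eta$ such that $\mathrm{err}_\eta(h_j)\le\nu+\gamma$ and $\mathrm{err}_\eta(h_j)\le\mathrm{err}_\eta(h)+\gamma$ for every $h\in\mathcal H$. These constraints are linear, so $C_j$ is convex, and (ii) holds by definition. For (i), choose $h_j$ close to a risk minimizer. For (iii), note that $\mathrm{err}_\eta(h_j)=\|\eta-h_j\|$. Moving $\eta$ a distance of at most $\gamma$ along the segment toward $h_j$ brings this error down to at most $\nu$.

(b) Let $C_j$ consist of the regression functions within distance $\gamma/2$ of some member of $\{\frac12+\frac12(2h_j-1)\beta:\beta\in\mathcal M\}$. The latter set is convex and lies in $\mathcal N$, so $C_j$ is convex and (iii) holds. Replacing $h$ by $h_j$ while keeping $\beta$ moves $\eta$ by at most $P(h\ne h_j)$, which gives (i). The classifier $h_j$ is Bayes optimal on the latter set, and excess error is $2$-Lipschitz in $\eta$, which gives (ii).

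For the last claim, run $R=O(\log(2/\delta))$ independent copies and take their pointwise majority. By Hoeffding's inequality, with probability at least $1-\delta$ at least $3R/4$ copies have excess error at most $40\varepsilon$. Wherever the majority differs from the Bayes classifier $h$, at least $R/4$ of these good copies also differ from $h$. Since $\mathrm{exc}_\eta(g)=\mathbb E[\beta\mathbf 1\{g\ne h\}]$, the majority has excess error at most $160\varepsilon$. ∎

## Appendix F: Proof of Theorem 3

Like the classification example of [3], the construction is a chain in which each answer locates the next useful point.

Let $P$ be uniform on $\{1,\dots,r\}\times\mathbb F_2^\kappa\times\mathbb F_2^\kappa$. We say that the point $(i,u,z)$ has *level* $i$ and lies in *cell* $(i,u)$. There are $K=r2^\kappa$ cells, and $m=4\kappa K$. For $\theta=(\theta_1,\dots,\theta_r)\in(\mathbb F_2^\kappa)^r$, put $\theta_0=0$ and

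$$
h_\theta(i,u,z)=\begin{cases}\langle z,\theta_i\rangle,&u=\theta_{i-1},\\0,&\text{otherwise.}\end{cases}
$$

*The pool algorithm.* Knowing $\theta_{i-1}$, it queries $\kappa$ points of cell $(i,\theta_{i-1})$ with linearly independent $z$, and solves for $\theta_i$. It fails only if, at some level, a nonzero vector is orthogonal to every $z$ that the pool contains in the required cell. This has probability at most

$$
r2^\kappa\Big(1-\frac1{2K}\Big)^m\le r2^\kappa e^{-2\kappa}\le r2^{-\kappa}\le0.01.
$$

*Stream algorithms.* Draw $\theta$ uniformly and fix the learner's coins. Define an auxiliary process with a current level $c$, initially $1$. An arriving point is a *hit* if it lies in cell $(c,\theta_{c-1})$. The process reveals the label of every hit. At the $(\kappa/2)$-th hit of level $c$, it reveals $\theta_c$ and increases $c$ by one.

Given the stream so far and all revealed information, $\theta_c$ is uniform on an affine space of dimension at least $\kappa/2$. The later $\theta_i$ are independent and uniform.

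Consider a modified run in which purchases at levels up to $c$ are answered correctly and purchases at higher levels are answered with $0$. This run is a function of the stream and the revealed information. Its answer to $(i,u,z)$ is wrong only if $i>c$ and $u=\theta_{i-1}$, which has conditional probability at most $2^{-\kappa/2}$. The modified and real runs therefore differ with probability at most $k2^{-\kappa/2}\le0.01$.

Each point is a hit with probability at most $1/K$, and revealing $\theta_r$ takes $r\kappa/2$ hits. By Markov's inequality, $\theta_r$ is revealed within $rm/100$ points with probability at most $0.08$.

Suppose $\theta_r$ is not revealed, and condition also on $\theta_1,\dots,\theta_{r-1}$. At least $2^{\kappa/2}\ge100$ values of $\theta_r$ remain equally likely. The corresponding classifiers are at pairwise distance $1/(2K)$. So the output of the modified run has error below $1/(4K)$ for at most one of them.

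Altogether, the real run has error below $1/(4K)$ with probability at most $0.01+0.08+0.01=0.1$. Averaging over the coins, some $\theta$ attains this bound. Since $1/(4K)\ge1/m$, the theorem follows. ∎

## Appendix G: Proof of Theorem 4

Put $T=10^6ak$, $M=sT$, $K=sT^2$ and $m=\lceil10400M/\varepsilon\rceil$. The domain consists of a point $x_*$ of mass $1-\varepsilon$ and $K$ *pairs* $\{(z,0),(z,1)\}$, whose points each have mass $\varepsilon/(2K)$.

A model is specified by a bit $\sigma$ and a table $u$. The label of $(z,b)$ is $u(z,b)$. The label of $x_*$ equals $\sigma$ with probability $\frac12+\frac1{100k}$. A classifier that predicts $\sigma$ at $x_*$ has excess error at most $\varepsilon$. Any other classifier has excess error at least $1/(100k)$.

*The family.* Define a prior $\Pi$ as follows. The bit $\sigma$ is uniform, and the entries $u(z,0)$ are independent Bernoulli$(1/s)$ variables. If $\sigma=1$, then $u(z,1)=u(z,0)$. If $\sigma=0$, the entries $u(z,1)$ are further independent Bernoulli$(1/s)$ variables.

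Call a model *regular* if $\sigma=1$, or if at least $K/(2s)$ pairs have unequal labels. By the Chernoff bound, a draw from $\Pi$ is irregular with probability at most $e^{-K/(8s)}\le10^{-3}$.

A *pattern* is an event that fixes $\sigma$ and at most $k$ entries of $u$. There are at most $2(4K+1)^k$ patterns. Let $p_0=\frac12s^{-100n}e^{-2n}$, and draw

$$
N_0=\Big\lceil800\,p_0^{-1}\ln\big(20(4K+1)^k\big)\Big\rceil
$$

models independently from $\Pi$. With positive probability, both of the following hold:

1. Every pattern of probability at least $p_0$ has empirical frequency at least $0.95$ times its probability.
2. At most a fraction $0.01$ of the draws are irregular.

Indeed, each such pattern violates the first property with probability at most $e^{-N_0p_0/800}$, so that property fails with probability at most $0.1$. The second fails with probability at most $0.1$ by Markov's inequality.

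Fix such a sample, and let the family consist of its regular members. Then $\ln N\le\ln N_0=O(n\ln s+\ln k+\ln\ln K)=O(n\ln s)$.

*The pool algorithm.* It scans the pool until it has seen $M$ distinct points of the form $(z,0)$. It continues until it has seen the partners of $12s$ of them. In the first stage each point makes progress with probability at least $\varepsilon/4$, and in the second with probability at least $M\varepsilon/(4K)$. The expected number of points needed is at most

$$
\frac{4M}{\varepsilon}+\frac{48sK}{M\varepsilon}=\frac{52M}{\varepsilon}.
$$

So $m$ points suffice with probability at least $0.995$.

The algorithm queries these $12s$ pairs, and predicts $1$ at $x_*$ exactly when every pair has equal labels. By symmetry, the pairs form a uniformly random subset. Under a regular model the prediction is therefore wrong with probability at most $(1-\frac1{2s})^{12s}\le e^{-6}$. The total failure probability is below $0.01$.

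*Stream algorithms.* First replace the bought labels of $x_*$ by fair coins. Under any model, this changes probabilities by at most $k/(100k)=0.01$. Once the stream and all coins are fixed, the learner is a decision tree of depth at most $k$ in the entries of $u$. Call a leaf *typical* if its path queries no complete pair and finds at most $100n$ entries equal to one.

Under $\Pi$, the learner reaches a typical leaf with probability at least $0.98$, for two reasons:

- An arriving point is the partner of an earlier purchase with probability at most $k\varepsilon/(2K)$. So a pair is completed with probability at most $amk\varepsilon/(2K)\le0.01$.
- The first entry queried in a pair is Bernoulli$(1/s)$ given the past. The expected number of ones among such entries is at most $k/s=n$, so this number exceeds $100n$ with probability at most $0.01$.

A typical leaf with $n_1$ ones and $n_0$ zeros, together with either value of $\sigma$, is a pattern of probability

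$$
\tfrac12\,s^{-n_1}(1-1/s)^{n_0}\ge p_0 .
$$

This probability is the same for both values of $\sigma$. Hence, under $\Pi$, the learner reaches a typical leaf and mispredicts $\sigma$ with probability at least $0.49$. By property 1, the same event has probability at least $0.95\cdot0.49$ under a uniformly chosen member of the sample.

Subtract $0.01$ for the irregular members and $0.01$ for the replaced labels. The result exceeds $2/5$. So under some regular model the learner mispredicts $\sigma$ with probability at least $2/5$. ∎
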